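# A Short Proof of Gaussian Approximation for Two-Timescale Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convex-distance bounds of Butyrin, Rubtsov, Naumov, Ulyanov and Samsonov (2025) for linear two-timescale stochastic approximation. One argument covers the Polyak–Ruppert average and the last iterate, under both martingale and Markov noise. The fast variable enters the slow recursion as a telescoping term, so one estimate for a single-timescale recursion replaces the usual decoupling. The bounds for the average are recovered in full. For the last iterate we prove better rates with respect to the finite-time covariance. With respect to the limiting covariance, we recover the stated bounds for all step size exponents for which they are true, and give a counterexample for the remaining exponents.

## 1 Introduction

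Two-timescale stochastic approximation (TTSA) updates two coupled variables with different step sizes (Borkar 1997). It underlies off-policy reinforcement learning methods such as GTD and TDC. Confidence sets for these methods rest on Gaussian approximation (GAR), so its finite-time accuracy matters. In the linear setting the goal is the solution $(\theta^\star,w^\star)$ of
$$A_{11}\theta+A_{12}w=b_1,\qquad A_{21}\theta+A_{22}w=b_2. \tag{1}$$
Given observations $(X_k)_{k\ge1}$ and a deterministic starting point, the algorithm is
$$\begin{aligned}
\theta_{k+1}&=\theta_k+\beta_k\{\mathbf b_1(X_{k+1})-\mathbf A_{11}(X_{k+1})\theta_k-\mathbf A_{12}(X_{k+1})w_k\},\\
w_{k+1}&=w_k+\gamma_k\{\mathbf b_2(X_{k+1})-\mathbf A_{21}(X_{k+1})\theta_k-\mathbf A_{22}(X_{k+1})w_k\},
\end{aligned}\tag{2}$$
with $\beta_k=c_{0,\beta}(k+k_0)^{-b}$ and $\gamma_k=c_{0,\gamma}(k+k_0)^{-a}$. Its Polyak–Ruppert average is $\bar\theta_n=n^{-1}\sum_{k=1}^n\theta_k$.

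For $1/2<a<b<1$, Butyrin et al. (2025), cited below as [B25], bound the convex distance between the rescaled errors and their Gaussian limits. Up to logarithms and transient terms, their four theorems state the following rates.

| Noise | Average | Last iterate (for $2b>1+a$) |
|---|---|---|
| Martingale | $n^{-a/2}+n^{-(1-b)/2}$ | $n^{-(3b-a-2)/2}$ |
| Markov | $n^{-1/4}+n^{-(1-b)/2}+n^{-(a-1/2)}$ | $n^{-(b/2-1/4)}+n^{-(a-b/2)}+n^{-(3b-a-2)/2}$ |

Our Theorems 1–4 are numbered to match theirs. The contributions are as follows.

- We derive the moment bounds and the last-iterate expansion from one estimate, Lemma 2, for both noise models. This removes the recursively defined decoupling matrices of [B25], its nested moment recursions, its splitting of the iterates into martingale and Markov parts, and its ten remainder lemmas for the last iterate.
- We prove the required martingale limit theorem by one Lindeberg argument. It replaces an imported Wasserstein bound, its conversion to convex distance, a stopping-time construction and a matrix concentration inequality.
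- We correct the last-iterate statements. With the finite-time covariance, the exponent $(3b-a-2)/2$ improves to $(b-a)/2$. Passing to the limiting covariance costs an unavoidable $n^{-(1-b)}$. So the rates in the last column hold exactly when they are no faster than $n^{-(1-b)}$.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|Y\|_p=\mathbb E^{1/p}\|Y\|^p$, and $\mathcal F_k=\sigma(X_1,\dots,X_k)$. The convex distance is
$$\rho(Y,\nu)=\sup_{\mathcal A\text{ convex}}|\mathbb P(Y\in\mathcal A)-\nu(\mathcal A)|.$$
The *problem data* are the system (1) and the noise bounds, covariance $\Sigma$ and mixing time introduced below. The sign $\lesssim$ hides a constant that depends only on the problem data. The sign $\lesssim_{\log n}$ also hides an absolute power of $\log n$ and a dependence on $c_{0,\beta}$, $c_{0,\gamma}$ and the starting point. Neither hides a dependence on $a$, $b$ or $k_0$. Throughout, $n\ge8$.

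**Related works.** Konda and Tsitsiklis (2004) proved asymptotic normality of linear TTSA by an exact, time-dependent decoupling of the two recursions. The finite-time analyses of Kaledin et al. (2020), Kong et al. (2025) and [B25] build on it. We start instead from an identity of Mokkadem and Pelletier (2006, eq. (13)). They noticed that the increments of the fast variable average out in it, and obtained asymptotic results by successively improving almost sure bounds. Han et al. (2024) use a related auxiliary sequence. What we add is that, in a weighted $L^p$ norm, the argument closes in one step and absorbs Markov noise as well.

Our limit theorem combines three known devices: Gaussian smoothing in Lindeberg's method (Bolthausen 1982), telescoping the Hessian along the past (Rio 1995), and a log-determinant summation (Wu, Wei and Rinaldo 2025). Markov noise is handled by the decomposition of Gordin (1969), which is standard in stochastic approximation (Benveniste, Métivier and Priouret 1990).

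Recent work gives sharper limit theorems for martingales (Wu 2026) and Wasserstein bounds for single-timescale algorithms (Kong and Srikant 2026; Zhang and Xie 2026). None of these results is needed here. We know of no treatment of the four bounds above other than [B25].

## 2 Gaussian Approximation for Perturbed Martingales

Each statistic below has the form $S+R$, where $S$ is a weighted sum of martingale differences and $R$ is small in $L^p$. Apart from textbook facts, we use two published inequalities.

**(F1)** (Rio 2009, Theorem 2.1.) For real martingale differences $D_k$ and $p\ge2$,
$$\textstyle\|\sum_kD_k\|_p^2\le(p-1)\sum_k\|D_k\|_p^2.$$
Applied to each coordinate, it holds for vectors up to a dimensional constant.

**(F2)** (Ball 1993; Raič 2019, Proposition 1.1 and Theorem 1.2.) If $Z\sim\mathcal N(0,I_d)$ and $\mathcal A$ is convex, then $\mathbb P(\operatorname{dist}(Z,\partial\mathcal A)\le r)\le C_dr$ for all $r>0$.

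Let $(\psi_k)_{k\ge1}$ be martingale differences in $\mathbb R^d$ with respect to $(\mathcal F_k)$. Suppose that, for some $\Sigma\succ0$, $C_\psi>0$ and $\varrho\in(0,1)$, almost surely
$$\|\psi_{k+1}\|\le C_\psi,\qquad \big\|\mathbb E[\psi_{k+1}\psi_{k+1}^\top\mid\mathcal F_j]-\Sigma\big\|\le C_\psi\varrho^{k-j},\qquad 0\le j\le k. \tag{3}$$

**Proposition 1.** *Assume (3). Let $B_0,\dots,B_n$ be deterministic $d\times d$ matrices with $\|B_k\|\le\kappa$ and $\Sigma_B:=\sum_kB_k\Sigma B_k^\top\succeq\sigma^2I$, where $\sigma>0$. Put $S=\sum_{k=0}^nB_k\psi_{k+1}$ and $p=\log n$. Then every random vector $R$ satisfies*
$$\rho\big(S+R,\mathcal N(0,\Sigma_B)\big)\le C\big(\sqrt\kappa\,\log n+\|R\|_p\big),$$
*where $C$ depends only on $d,\Sigma,C_\psi,\varrho,\sigma$.*

**Proof sketch.** After adding an independent $\mathcal N(0,\kappa I)$ vector, Lindeberg's method bounds the total variation distance. Then (F2) removes this vector and $R$ together. Appendix A contains the proof.

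## 3 GAR for TTSA with Martingale Noise

**Assumptions and definitions.** Put $\tilde\theta_k=\theta_k-\theta^\star$, $\hat w_k=w_k-w^\star$ and $z_k=(\tilde\theta_k,\hat w_k)$. Collect the blocks of (1) and (2) into $A$, $\mathbf A(x)$ and $\mathbf b(x)$, and set
$$\varepsilon(x)=\mathbf b(x)-\mathbf A(x)\binom{\theta^\star}{w^\star},\qquad\tilde{\mathbf A}(x)=\mathbf A(x)-A.$$
With the noise $\xi_{k+1}=(V_{k+1},W_{k+1})=\varepsilon(X_{k+1})-\tilde{\mathbf A}(X_{k+1})z_k$, the algorithm becomes
$$\begin{aligned}
\tilde\theta_{k+1}&=\tilde\theta_k-\beta_k(A_{11}\tilde\theta_k+A_{12}\hat w_k-V_{k+1}),\\
\hat w_{k+1}&=\hat w_k-\gamma_k(A_{21}\tilde\theta_k+A_{22}\hat w_k-W_{k+1}).
\end{aligned}\tag{4}$$
Let $K=A_{12}A_{22}^{-1}$, $\Delta=A_{11}-KA_{21}$ and $J=(I,\,-K)$, so that $J\xi_k=V_k-KW_k$.

**A1.** *The matrices $-A_{22}$ and $-\Delta$ are Hurwitz.*

**A2.** *The functions $\mathbf A$ and $\mathbf b$ are bounded.*

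**A3.** *Both $\xi_{k+1}$ and $\varepsilon(X_{k+1})$ have zero mean given $\mathcal F_k$. For $k\ge1$, the covariance of $J\varepsilon(X_{k+1})$ given $\mathcal F_k$ is a fixed matrix $\Sigma\succ0$.*

**A4($p$).** *The exponents satisfy $1/2\le a\le b\le1$, and*
$$\max\{\,p\gamma_0,\ \beta_0/\gamma_0,\ 1/(k_0\beta_0)\,\}\le c_\star.$$

Here $p\ge2$, and $c_\star\in(0,1/2]$ is a small constant depending only on the problem data. The proofs place finitely many upper bounds on $c_\star$. The constants hidden in $\lesssim$ do not depend on it.

In [B25] the ratio $c_{0,\beta}/c_{0,\gamma}$ is small and $k_0\ge Cp^{4/b}$ for a large constant $C$. This implies A4($p$), because then
$$p\gamma_0\le c_{0,\gamma}C^{-1/2},\qquad \beta_0/\gamma_0\le c_{0,\beta}/c_{0,\gamma},\qquad k_0\beta_0\ge c_{0,\beta}C^{1-b}.$$
Two conventions are implicit in [B25]: its proofs invert $\Sigma$, and they take $k_0$ of order $(\log n)^{4/b}$. We assume $\Sigma\succ0$ explicitly, allow any $k_0\le n$, and display the dependence on $k_0$. For their choice of $k_0$, the condition $k_0\le n$ excludes only finitely many $n$, for which $\rho\le1$ suffices.

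If $-\Lambda$ is Hurwitz, let $Q\succ0$ solve $\Lambda^\top Q+Q\Lambda=I$ and put $a_\Lambda=1/(4\|Q\|)$. For small $\alpha>0$,
$$(I-\alpha\Lambda)^\top Q(I-\alpha\Lambda)=Q-\alpha I+\alpha^2\Lambda^\top Q\Lambda\preceq(1-2a_\Lambda\alpha)Q.$$
Hence, for $(\alpha_k,\Lambda)=(\beta_k,\Delta)$ or $(\gamma_k,A_{22})$,
$$\Big\|\prod_{i=j}^k(I-\alpha_i\Lambda)\Big\|\lesssim\exp\Big(-a_\Lambda\sum_{i=j}^k\alpha_i\Big). \tag{5}$$
We track the initial error through the non-increasing sequences
$$\Pi_k=\exp\Big(-\frac{a_\Delta}4\sum_{j<k}\beta_j\Big),\qquad\lambda_k=\sqrt p+\beta_0^{-1/2}\|z_0\|\,\Pi_k.$$

### 3.1 Moment bounds

Solve the second line of (4) for $A_{22}\hat w_k$ and substitute into the first. This gives the identity of Mokkadem and Pelletier,
$$\tilde\theta_{k+1}=(I-\beta_k\Delta)\tilde\theta_k+\beta_k\Big\{J\xi_{k+1}+K\,\frac{\hat w_{k+1}-\hat w_k}{\gamma_k}\Big\}. \tag{6}$$

**Proposition 2.** *Assume A1–A3 and A4($p$). Then, for all $k\ge0$,*
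$$\|\tilde\theta_k\|_p\lesssim\lambda_k\sqrt{\beta_k},\qquad\|\hat w_k\|_p\lesssim\lambda_k\sqrt{\gamma_k}. \tag{7}$$

**Proof sketch.** The last term of (6) telescopes, so it contributes only about $(\beta_k/\gamma_k)\|\hat w_k\|_p$ to the slow error. The slow variable contributes about $\|\tilde\theta_k\|_p$ to the fast error. On the scales $\sqrt{\beta_k}$ and $\sqrt{\gamma_k}$, both couplings carry the small factor $\sqrt{\beta_k/\gamma_k}$ and can be absorbed. Appendix C contains the proof.

**Discussion.** The factor $\sqrt p$ in $\lambda_k$ replaces the factors $p^2$ and $p^3$ of [B25, Proposition 3].

### 3.2 GAR for the Polyak–Ruppert average

**Theorem 1.** *Assume A1–A3, A4($\log n$) and $k_0\le n$. Then*
$$\rho\big(\sqrt n\,\Delta(\bar\theta_n-\theta^\star),\mathcal N(0,\Sigma)\big)\lesssim_{\log n}k_0^{b/2}\,n^{-(1-b)/2}.$$

**Proof sketch.** Divide (6) by $\beta_k$ and sum over $k$. Proposition 2 bounds the remainder, and Proposition 1 applies with equal weights. Appendix D contains the proof.

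**Discussion.** With $k_0$ as in [B25], the factor $k_0^{b/2}$ is of order $\log^2n$, and we obtain [B25, Theorem 1]. The rate $n^{-1/4}$ is reached at $a=b=1/2$, and also for exponents within $O(1/\log n)$ of this point.

### 3.3 GAR for the last iterate

Let $G_{j:k}=\prod_{i=j}^k(I-\beta_i\Delta)$, with empty products equal to $I$. Define $\Sigma_n$ and $\Sigma_\infty\succ0$ by
$$\Sigma_n=\frac1{\beta_n}\sum_{k=0}^n\beta_k^2\,G_{k+1:n}\Sigma G_{k+1:n}^\top,\qquad\Delta\Sigma_\infty+\Sigma_\infty\Delta^\top=\Sigma.$$
The target covariance in [B25] is $\lim_n\Sigma_n$. For $b<1$ this limit is $\Sigma_\infty$, by Lemma 3.

**Theorem 2.** *Assume A1–A3, A4($\log n$) and $k_0\le n$. Then*
$$\rho\big(\beta_n^{-1/2}\tilde\theta_{n+1},\mathcal N(0,\Sigma_n)\big)\lesssim_{\log n}n^{b/2}\Pi_n+n^{-(b-a)/2}.$$
*The same bound holds with $\Sigma_\infty$ in place of $\Sigma_n$ once $n^{-(1-b)}$ is added to its right-hand side.*

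**Proof sketch.** Subtract from (6) the recursion driven by $J\varepsilon(X_{k+1})$ alone. The estimate behind Proposition 2 bounds the difference, and Proposition 1 applies. Appendix E contains the proof.

The added term cannot be removed, as we show in Appendix F.

**Proposition 3.** *Fix $b\in(2/3,1)$ and $c_{0,\beta}>0$. There is a problem with scalar $\theta,w$ and i.i.d. noise, satisfying A1–A3, with the following property. For every fixed $\sigma\ge0$ there is $c>0$ such that, under A4(2) and $k_0\le n$, for all large $n$,*
$$\rho\big(\beta_n^{-1/2}\tilde\theta_{n+1},\mathcal N(0,\sigma^2)\big)\ge c\,n^{-(1-b)}.$$

**Discussion.** The bound stated in [B25, Theorem 2] is
$$n^{b/2}\prod_{j=0}^n(1-a_\Delta\beta_j/8)+n^{-q},\qquad q=(3b-a-2)/2. \tag{8}$$
Our $\Pi_n$ is at most twice the product in (8), and $(b-a)/2=q+(1-b)$. So with $\Sigma_n$, Theorem 2 improves on (8) for all $1/2<a<b<1$, and does not need $2b>1+a$. With $\Sigma_\infty$ there are two cases.

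- If $q\le1-b$, Theorem 2 implies (8).
- If $q>1-b$, then $b>9/10$, and Proposition 3 shows that (8) is false. For example, $a=0.6$ and $b=0.95$ give $q=1/8$ but $1-b=1/20$.

The discrepancy comes from the estimate $\|\Sigma_n-\Sigma_\infty\|\lesssim n^{-b}$ in [B25]. That estimate and the accompanying equation for the limit are computed there for $b=1$, and they do not carry over to $b<1$. The correct error is of order $1/(n\beta_n)$, a term that also appears in the upper bound of Kong et al. (2025, Lemma 1).

Appendix C shows that $\Pi_n\le(k_0/n)^2$, so the transient term is negligible for polylogarithmic $k_0$. The rate $n^{-1/4}$ announced in [B25] therefore holds with $\Sigma_n$, at $(a,b)=(1/2,1)$ and $c_{0,\beta}\ge1/c_\star$. With $\Sigma_\infty$, our bound gives $n^{-1/6}$ at $(1/2,5/6)$.

## 4 GAR for TTSA with Markov Noise

We now replace A3 and A4 by the following assumptions.

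**B1.** *The sequence $(X_k)$ is a Markov chain with arbitrary initial law, kernel $\mathrm P$ and invariant law $\pi$. For some $t_{\rm mix}\ge1$ and all $k\ge1$,*
$$\sup_{x,x'}\mathsf d_{\rm tv}\big(\mathrm P^k(x,\cdot),\mathrm P^k(x',\cdot)\big)\le(1/4)^{\lfloor k/t_{\rm mix}\rfloor}.$$
*Further, $\pi(\mathbf A_{ij})=A_{ij}$, $\pi(\mathbf b_i)=b_i$, and the asymptotic covariance $\Sigma=\lim_nn^{-1}\operatorname{Var}\sum_{k=1}^nJ\varepsilon(X_k)$ is positive definite.*

**B2($p$).** *A4($p$) holds and $\gamma_0^2\le\beta_0$.*

Since $\gamma_0^2/\beta_0\le c_{0,\gamma}^2c_{0,\beta}^{-1}k_0^{b-1}$, the step size assumption of [B25] also implies B2($p$).

### 4.1 Moment bounds

The Markov property is used only in the next lemma, proved in Appendix B.

**Lemma 1.** *Assume A1, A2, B1 and $\beta_k\le\gamma_k$. Then*
$$\xi_{k+1}=\eta_{k+1}-H_{k+1}z_k+g_k-g_{k+1}+e_k, \tag{9}$$
*where $\eta_k$ and $H_k$ are vector and matrix martingale differences, $\psi_k=J\eta_k$ satisfies (3), and*
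$$\|\eta_{k+1}\|+\|H_{k+1}\|\lesssim1,\qquad\|g_k\|\lesssim1+\|z_k\|,\qquad\|e_k\|\lesssim\gamma_k(1+\|z_k\|).$$

**Proposition 4.** *The bounds (7) hold under A1, A2, B1 and B2($p$).*

**Proof sketch.** The difference $g_k-g_{k+1}$ joins the telescoping term already present in (6). Only the drift $e_k$, of order $\gamma_k$, is new. Appendices C–E carry this term along, and so prove Proposition 4 and Theorems 3 and 4 together with their martingale counterparts.

### 4.2 GAR for the Polyak–Ruppert average

**Theorem 3.** *Assume A1, A2, B1, B2($\log n$) and $k_0\le n$. Then*
$$\rho\big(\sqrt n\,\Delta(\bar\theta_n-\theta^\star),\mathcal N(0,\Sigma)\big)\lesssim_{\log n}k_0^{b/2}\big\{n^{-(1-b)/2}+n^{-(a-1/2)}\big\}.$$

**Discussion.** This gives [B25, Theorem 3]. The rate is $n^{-1/6}$ at $a=b=2/3$, and also within $O(1/\log n)$ of this point.

### 4.3 GAR for the last iterate

Define $\Sigma_n$ and $\Sigma_\infty$ as in Section 3.3, with $\Sigma$ from B1.

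**Theorem 4.** *Assume A1, A2, B1, B2($\log n$) and $k_0\le n$. Then*
$$\rho\big(\beta_n^{-1/2}\tilde\theta_{n+1},\mathcal N(0,\Sigma_n)\big)\lesssim_{\log n}n^{b/2}\Pi_n+n^{-(b-a)/2}+n^{-(a-b/2)}.$$
*The same bound holds with $\Sigma_\infty$ in place of $\Sigma_n$ once $n^{-(1-b)}$ is added to its right-hand side.*

**Discussion.** The bound of [B25, Theorem 4] has the form (8) with
$$q=\min\{b/2-1/4,\ a-b/2,\ (3b-a-2)/2\}.$$
With $\Sigma_n$, it follows from Theorem 4 for all exponents. With $\Sigma_\infty$, it follows when $q\le1-b$. When $q>1-b$ it is false, because the i.i.d. example of Proposition 3 satisfies B1. Our bound gives $n^{-1/6}$ with $\Sigma_n$ at $(a,b)=(2/3,1)$, and $n^{-1/7}$ with $\Sigma_\infty$ at $(4/7,6/7)$.

## 5 Conclusion

Gaussian approximation for linear TTSA does not require decoupling the timescales. Once the fast variable and the Markov dependence are written as telescoping terms, one stability estimate and one Lindeberg argument give all four bounds. We showed that the term $n^{-(1-b)}$ is sharp for $2/3<b<1$. We do not address the sharpness of the other terms or the dependence on dimension.

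## Appendix A. Martingale limit theorem

**Proof of Proposition 1.** Constants in this proof depend on $d,\Sigma,C_\psi,\varrho,\sigma$. We may assume $\kappa\le1$. Let $Z\sim\mathcal N(0,I)$, $\zeta\sim\mathcal N(0,\Sigma)$ and $Y\sim\mathcal N(0,\Sigma_B)$ be independent of each other and of everything else.

**(I) Comparison after smoothing.** We claim that every Borel set $\mathcal A$ satisfies
$$|\mathbb P(S+\sqrt\kappa Z\in\mathcal A)-\mathbb P(Y+\sqrt\kappa Z\in\mathcal A)|\lesssim\sqrt\kappa\,\log n. \tag{10}$$
For $0\le k\le n+1$ put
$$S_k=\sum_{j<k}B_j\psi_{j+1},\qquad T_k=\kappa I+\sum_{j=k}^nB_j\Sigma B_j^\top,\qquad F_k(x)=\mathbb P(x+T_k^{1/2}Z\in\mathcal A).$$
Since $F_k(x)=\mathbb EF_{k+1}(x+B_k\zeta)$, the difference in (10) equals
$$\mathbb EF_{n+1}(S_{n+1})-F_0(0)=\sum_{k=0}^n\mathbb E\big[F_{k+1}(S_k+B_k\psi_{k+1})-F_{k+1}(S_k+B_k\zeta)\big].$$
Differentiating the Gaussian density gives
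$$|D^mF_{k+1}(x)[u_1,\dots,u_m]|\lesssim\prod_{i=1}^m\|T_{k+1}^{-1/2}u_i\|,\qquad m\le3.$$
Moreover, $\|T_{k+1}^{-1/2}B_j\|\le\sqrt\kappa$ for all $j$. In particular, $\tau_k:=\|T_{k+1}^{-1/2}B_k\|^2\le\kappa$.

Expand the $k$-th summand around $S_k$. The linear terms have mean zero. The third-order remainders contribute $\lesssim\sqrt\kappa\,\tau_k$. The quadratic terms contribute
$$\tfrac12\,\mathbb E\operatorname{Tr}\big[U(S_k)(\psi_{k+1}\psi_{k+1}^\top-\Sigma)\big],\qquad U(x)=B_k^\top\nabla^2F_{k+1}(x)B_k.$$
Write $U(S_k)=U(0)+\sum_{j=1}^k\{U(S_j)-U(S_{j-1})\}$. Here $\|U(0)\|\lesssim\kappa$, and the $j$-th increment is $\mathcal F_j$-measurable with norm $\lesssim\sqrt\kappa\,\tau_k$. Conditioning the $j$-th term on $\mathcal F_j$ and using (3), the quadratic contribution is
$$\lesssim\kappa\varrho^k+\sqrt\kappa\,\tau_k\sum_{j=1}^k\varrho^{k-j}\lesssim\kappa\varrho^k+\sqrt\kappa\,\tau_k.$$

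It remains to sum the $\tau_k$. We have
$$\frac{\det T_k}{\det T_{k+1}}=\det\big(I+T_{k+1}^{-1/2}B_k\Sigma B_k^\top T_{k+1}^{-1/2}\big)\ge1+\lambda_{\min}(\Sigma)\tau_k.$$
As $\tau_k\le1$, taking logarithms gives
$$\sum_{k=0}^n\tau_k\lesssim\log\det(T_0/\kappa)\le d\log\big(1+(n+1)\|\Sigma\|\big).$$
This proves (10).

**(II) Removing the smoothing.** Put $r=\mathrm e\,(\|R\|_p+\sqrt\kappa\|Z\|_p)\lesssim\|R\|_p+\sqrt{\kappa\log n}$. By Markov's inequality, each of $\|R-\sqrt\kappa Z\|$ and $\|\sqrt\kappa Z\|$ exceeds $r$ with probability at most $\mathrm e^{-p}=1/n$. Let $\mathcal A^r$ be the closed $r$-neighbourhood of $\mathcal A$. By (10),
$$\mathbb P(S+R\in\mathcal A)\le\mathbb P(S+\sqrt\kappa Z\in\mathcal A^r)+\frac1n\le\mathbb P(Y\in\mathcal A^{2r})+\frac2n+C\sqrt\kappa\log n.$$
If $\mathcal A$ or its complement is convex, (F2) applied to $\Sigma_B^{-1/2}Y$ gives $\mathbb P(Y\in\mathcal A^{2r}\setminus\mathcal A)\le2C_dr/\sigma$. Using this for a convex set and for its complement gives the two-sided bound. The term $2/n$ is absorbed because $\sigma^2\le(n+1)\kappa^2\|\Sigma\|$. ∎

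## Appendix B. Markov noise

**Proof of Lemma 1.** Let $\varrho=4^{-1/t_{\rm mix}}$. For a bounded function $\phi$ with $\pi(\phi)=0$, B1 gives
$$\|\mathbb E[\phi(X_k)\mid\mathcal F_j]\|\lesssim\varrho^{k-j}\sup_x\|\phi(x)\|,\qquad 0\le j\le k,\ k\ge1. \tag{11}$$
Hence $\hat\phi_k=\sum_{i\ge1}\mathbb E[\phi(X_{k+i})\mid\mathcal F_k]$ is uniformly bounded, and $\phi(X_{k+1})+\hat\phi_{k+1}-\hat\phi_k$ is a bounded martingale difference.

Call this difference $\eta_{k+1}$ for $\phi=\varepsilon$ and $H_{k+1}$ for $\phi=\tilde{\mathbf A}$. Write $\hat\varepsilon_k$ and $\hat A_k$ for the corresponding $\hat\phi_k$. Then (9) holds with
$$g_k=\hat\varepsilon_k-\hat A_kz_k,\qquad e_k=\hat A_{k+1}(z_k-z_{k+1}).$$
The stated bounds follow, since $\|z_{k+1}-z_k\|\lesssim\gamma_k(1+\|z_k\|)$ by (4).

For $k\ge1$, $\psi_{k+1}$ is a fixed bounded function of $(X_k,X_{k+1})$. So $\mathbb E[\psi_{k+1}\psi_{k+1}^\top\mid\mathcal F_k]=v(X_k)$ for a bounded function $v$. Applying (11) to $v-\pi(v)$ gives (3) with the matrix $\pi(v)$; the case $k=0$ needs only boundedness. Finally, $\sum_{k=1}^n\{J\varepsilon(X_k)-\psi_k\}$ is bounded uniformly in $n$, so $\Sigma=\lim_nn^{-1}\operatorname{Var}\sum_{k=1}^n\psi_k=\pi(v)$. ∎

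## Appendix C. High-order moment bounds

From now on we treat both noise models together. Put $\chi=0$ in the setting of Section 3 and $\chi=1$ in that of Section 4. In both cases $\chi\gamma_k\le\sqrt{\beta_k}$, because $b\le2a$.

Under A3 we have $\mathbb E[\tilde{\mathbf A}(X_{k+1})\mid\mathcal F_k]z_k=0$. So the conclusion of Lemma 1 holds in that case too, with $g_k=e_k=0$ and
$$\eta_{k+1}=\varepsilon(X_{k+1}),\qquad H_{k+1}=\tilde{\mathbf A}(X_{k+1})-\mathbb E[\tilde{\mathbf A}(X_{k+1})\mid\mathcal F_k].$$

### C.1 A single-timescale estimate

Let $(\alpha_k,\Lambda)$ be $(\beta_k,\Delta)$ or $(\gamma_k,A_{22})$, and set $\alpha_{-1}=\alpha_0$. By A4($p$) we have $k_0\ge1$ and, for all $k\ge0$,
$$p\gamma_k\le c_\star,\qquad\frac{\beta_k}{\gamma_k}\le c_\star,\qquad0\le\frac{\alpha_{k-1}}{\alpha_k}-1\le\frac2{k+k_0}\le2c_\star\beta_k. \tag{12}$$

Call a positive sequence $(s_k)$ *admissible* if $s_k/\Pi_k^2$ is non-decreasing. By (12), $(k+1+k_0)/(k+k_0)\le\mathrm e^{c_\star\beta_k}$. So if $c_\star\le a_\Delta/8$, then $(k+k_0)^{-\nu}/\Pi_k$ is non-decreasing for every $\nu\in[0,2]$. In particular, $\Pi_n\le(k_0/n)^2$. It also follows that all positive linear combinations of
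$$(k+k_0)^{-\nu}\quad\text{and}\quad\lambda_k(k+k_0)^{-\nu},\qquad\nu\in[0,2],$$
are admissible. Every sequence $(s_k)$ chosen below is of this kind.

Put $\Phi_{j:k}=\prod_{i=j}^k(I-\alpha_i\Lambda)$. For small $c_\star$ we have $a_\Delta\beta_i\le a_\Lambda\alpha_i$. Thus (5) gives, for admissible $(s_k)$ and $j<k$,
$$\|\Phi_{0:k-1}\|s_0\lesssim s_k,\qquad\|\Phi_{j+1:k-1}\|s_j\lesssim s_k\exp\Big(-\frac{a_\Lambda}2\sum_{i=j}^{k-1}\alpha_i\Big). \tag{13}$$
Comparing a Riemann sum with $\int_0^\infty\mathrm e^{-a_\Lambda t/2}\,dt$ then yields
$$\sum_{j<k}\alpha_j\big(\|\Phi_{j+1:k-1}\|s_j\big)^r\lesssim s_k^r,\qquad r\in\{1,2\}. \tag{14}$$

**Lemma 2.** *Assume A1 and A4($p$). Let $(m_k)$ be martingale differences, let $(h_k)$ and $(f_k)$ be any random vectors, and suppose that*
$$v_{k+1}=(I-\alpha_k\Lambda)v_k+\alpha_k(m_{k+1}+h_k-h_{k+1}+f_k).$$
*Let $(s_k)$ be admissible, with $\|v_0\|_p\le s_0$ and*
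$$\sqrt{p\alpha_k}\,\|m_{k+1}\|_p+\alpha_k\|h_k\|_p+\|f_k\|_p\le s_k,\qquad 0\le k\le N. \tag{15}$$
*Then $\|v_k\|_p\lesssim s_k$ for $0\le k\le N$.*

**Proof.** The shifted sequence $u_k=v_k+\alpha_{k-1}h_k$ satisfies
$$u_{k+1}=(I-\alpha_k\Lambda)u_k+\alpha_k(m_{k+1}+\tilde f_k),\qquad\tilde f_k=f_k+\Big(1-\frac{\alpha_{k-1}}{\alpha_k}\Big)h_k+\alpha_{k-1}\Lambda h_k.$$
By (12) and (15), $\|\tilde f_k\|_p\lesssim s_k$ and $\|u_k-v_k\|_p\lesssim s_k$. Unroll the recursion, and apply (F1) to the martingale part and Minkowski's inequality to the rest:
$$\|u_k\|_p\lesssim\|\Phi_{0:k-1}\|s_0+\Big(\sum_{j<k}\alpha_j\|\Phi_{j+1:k-1}\|^2s_j^2\Big)^{1/2}+\sum_{j<k}\alpha_j\|\Phi_{j+1:k-1}\|s_j.$$
Each term is $\lesssim s_k$ by (13) and (14). ∎

### C.2 Proof of Propositions 2 and 4

Inserting (9) into (6) puts the slow recursion in the form of Lemma 2:
$$\tilde\theta_{k+1}=(I-\beta_k\Delta)\tilde\theta_k+\beta_k\big(\psi_{k+1}-JH_{k+1}z_k+h_k-h_{k+1}+f_k\big), \tag{16}$$
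where
$$h_k=Jg_k-\gamma_{k-1}^{-1}K\hat w_k,\qquad f_k=Je_k-(\gamma_k^{-1}-\gamma_{k-1}^{-1})K\hat w_k.$$
By (12),
$$\|h_k\|\lesssim\frac{\|\hat w_k\|}{\gamma_k}+\chi(1+\|z_k\|),\qquad\|f_k\|\lesssim\frac{\|\hat w_k\|}{(k+k_0)\gamma_k}+\chi\gamma_k(1+\|z_k\|), \tag{17}$$
and therefore
$$\beta_k\|h_k\|_p+\|f_k\|_p\lesssim\frac{\beta_k}{\gamma_k}\|\hat w_k\|_p+\chi\gamma_k(1+\|z_k\|_p). \tag{18}$$

Fix $N$ and put
$$M=\max_{k\le N}\max\Big\{\frac{\|\tilde\theta_k\|_p}{\lambda_k\sqrt{\beta_k}},\frac{\|\hat w_k\|_p}{\lambda_k\sqrt{\gamma_k}}\Big\},\qquad M'=1+\sqrt{c_\star}\,M.$$
By A2 each iterate is bounded, so $M<\infty$. Also $\|z_0\|\le\lambda_0\sqrt{\beta_0}\le\lambda_0\sqrt{\gamma_0}$, which covers the initial conditions in Lemma 2. For $k\le N$, the bound $p\gamma_k\le c_\star$ gives
$$\sqrt p\,(1+\|z_k\|_p)\le\lambda_k+2M\lambda_k\sqrt{p\gamma_k}\le2M'\lambda_k.$$

*Slow variable.* In (16) take $m_{k+1}=\psi_{k+1}-JH_{k+1}z_k$. By (18) and $\chi\gamma_k\le\sqrt{\beta_k}$, the left side of (15) is
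$$\lesssim\sqrt{p\beta_k}\,(1+\|z_k\|_p)+\frac{\beta_k}{\gamma_k}M\lambda_k\sqrt{\gamma_k}\lesssim M'\lambda_k\sqrt{\beta_k}.$$

*Fast variable.* By (4), $\hat w_{k+1}=(I-\gamma_kA_{22})\hat w_k+\gamma_k(W_{k+1}-A_{21}\tilde\theta_k)$. Decompose $W_{k+1}$ by the second block of (9), and count $-A_{21}\tilde\theta_k$ as part of the drift. The left side of (15) is then
$$\lesssim\sqrt{p\gamma_k}\,(1+\|z_k\|_p)+M\lambda_k\sqrt{\beta_k}\lesssim M'\lambda_k\sqrt{\gamma_k}.$$

Applying Lemma 2 to both recursions gives $M\le C(1+\sqrt{c_\star}\,M)$, where $C$ depends only on the problem data. If $C\sqrt{c_\star}\le1/2$, then $M\le2C$ for every $N$. ∎

We will use two consequences of (7):
$$\|z_k\|_p\lesssim\lambda_k\sqrt{\gamma_k},\qquad1+\|z_k\|_p\lesssim\lambda_k. \tag{19}$$

## Appendix D. CLT for the Polyak–Ruppert average

**Proof of Theorems 1 and 3.** Take $p=\log n$, and put
$$h'_k=h_k+\beta_{k-1}^{-1}\tilde\theta_k,\qquad f'_k=f_k+(\beta_k^{-1}-\beta_{k-1}^{-1})\tilde\theta_k.$$
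Dividing (16) by $\beta_k$ gives
$$\Delta\tilde\theta_k=\psi_{k+1}-JH_{k+1}z_k+h'_k-h'_{k+1}+f'_k.$$
Hence $\sqrt n\,\Delta(\bar\theta_n-\theta^\star)=n^{-1/2}\sum_{k=1}^n\psi_{k+1}+R$, where
$$\sqrt n\,R=-\sum_{k=1}^nJH_{k+1}z_k+h'_1-h'_{n+1}+\sum_{k=1}^nf'_k.$$
By (7), (12), (17) and (19), for $k\ge1$,
$$\|h'_k\|_p\lesssim\lambda_0\beta_k^{-1/2},\qquad\|f'_k\|_p\lesssim\lambda_0\big(k^{-1}\beta_k^{-1/2}+\chi\gamma_k\big).$$
By (F1) and (19), the martingale sum has $L^p$ norm $\lesssim\lambda_0(p\sum_{k=1}^n\gamma_k)^{1/2}$. Since $k\gamma_k$ increases, $\sum_{k=1}^n\gamma_k\lesssim n\gamma_n\log n$. Altogether,
$$\|R\|_p\lesssim\lambda_0\log n\,\big\{\sqrt{\gamma_n}+(n\beta_n)^{-1/2}+\chi\sqrt n\,\gamma_n\big\}.$$

Apply Proposition 1 with $B_0=0$ and $B_k=n^{-1/2}I$ for $k\ge1$. Since $k_0\le n$ and $\lambda_0\lesssim_{\log n}k_0^{b/2}$, the convex distance is
$$\lesssim_{\log n}n^{-1/4}+k_0^{b/2}\big\{n^{-a/2}+n^{-(1-b)/2}+\chi n^{-(a-1/2)}\big\}.$$
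To finish, note that $n^{-a/2}\le n^{-1/4}\le n^{-(1-b)/2}$. ∎

## Appendix E. CLT for the last iterate

We need the following deterministic fact, proved in Appendix F.

**Lemma 3.** *Assume A1, A4(2), $\Sigma\succ0$ and $k_0\le n$. Then $\Sigma_n\succeq\Sigma_\infty/2$ and*
$$\rho\big(\mathcal N(0,\Sigma_n),\mathcal N(0,\Sigma_\infty)\big)\lesssim\|\Sigma_n-\Sigma_\infty\|\lesssim\frac1{n\beta_n}+\beta_n.$$

**Proof of Theorems 2 and 4.** Take $p=\log n$. Define $\ell_0=\tilde\theta_0$ and $\ell_{k+1}=(I-\beta_k\Delta)\ell_k+\beta_k\psi_{k+1}$. By (16), the difference $v_k=\tilde\theta_k-\ell_k$ obeys the recursion of Lemma 2 with $v_0=0$ and $m_{k+1}=-JH_{k+1}z_k$. By (18) and (19), condition (15) holds with
$$s_k=C\lambda_k\sqrt{\beta_k}\,\delta_k,\qquad\delta_k=\sqrt{p\gamma_k}+\sqrt{\beta_k/\gamma_k}+\chi\gamma_k/\sqrt{\beta_k}\le3.$$
This sequence is admissible and non-increasing, so $\|v_{n+1}\|_p\lesssim\lambda_n\sqrt{\beta_n}\,\delta_n$.

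Unrolling $\ell_{n+1}$ gives $\beta_n^{-1/2}\tilde\theta_{n+1}=\sum_{k=0}^nB_k\psi_{k+1}+R$, where
$$B_k=\beta_n^{-1/2}\beta_kG_{k+1:n},\qquad R=\beta_n^{-1/2}\big(G_{0:n}\tilde\theta_0+v_{n+1}\big).$$
By (5), the definition of $\lambda_n$, and $\delta_n\le3$,
$$\|R\|_p\lesssim\beta_n^{-1/2}\|z_0\|\,\Pi_n+\sqrt p\,\delta_n.$$
By (13) with $s_k=\beta_k$, we have $\|B_k\|\lesssim\sqrt{\beta_n}$. By Lemma 3, $\Sigma_B=\Sigma_n\succeq\Sigma_\infty/2$. Proposition 1 therefore gives
$$\rho\big(\beta_n^{-1/2}\tilde\theta_{n+1},\mathcal N(0,\Sigma_n)\big)\lesssim_{\log n}n^{b/2}\Pi_n+n^{-b/4}+n^{-a/2}+n^{-(b-a)/2}+\chi n^{-(a-b/2)}.$$
Since $b\le2a$, both $n^{-b/4}$ and $n^{-a/2}$ are at most $n^{-(b-a)/2}$. This proves the bounds with $\Sigma_n$. Those with $\Sigma_\infty$ follow from Lemma 3, the triangle inequality and $n^{-b}\le n^{-(1-b)}$. ∎

## Appendix F. Limit of the covariance matrices

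**Proof of Lemma 3.** Put $D_k=\beta_k(\Sigma_k-\Sigma_\infty)$, with $\Sigma_{-1}=0$. The definitions of $\Sigma_k$ and $\Sigma_\infty$ give $D_k=(I-\beta_k\Delta)D_{k-1}(I-\beta_k\Delta)^\top+E_k$, where
$$E_k=(\beta_{k-1}-\beta_k)(\Sigma_\infty-\beta_k\Sigma)+\beta_{k-1}\beta_k^2\,\Delta\Sigma_\infty\Delta^\top.$$
Therefore
$$\beta_n(\Sigma_n-\Sigma_\infty)=-\beta_0G_{0:n}\Sigma_\infty G_{0:n}^\top+\sum_{k=0}^nG_{k+1:n}E_kG_{k+1:n}^\top. \tag{20}$$
We have $\beta_0\|G_{0:n}\|\lesssim\beta_n$ by (13), and $\|G_{0:n}\|\lesssim\mathrm e^{-a_\Delta n\beta_n}\lesssim1/(n\beta_n)$ by (5). So the first term has norm $\lesssim1/n$. By (12), $\|E_k\|\lesssim\beta_ks_k$ with the admissible sequence $s_k=(k+k_0)^{-1}+\beta_k^2$. By (5) and (14), the sum has norm $\lesssim1/n+\beta_n^2$. This proves the norm bound.

Since $k_0\le n$, we have $1/(n\beta_n)+\beta_n\le3c_\star$. For small $c_\star$, the eigenvalues $\mu_i$ of $\Sigma_\infty^{-1/2}\Sigma_n\Sigma_\infty^{-1/2}$ are thus at least $1/2$. By Pinsker's inequality, the squared distance between the two Gaussian laws is at most
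$$\tfrac14\sum_i(\mu_i-1-\log\mu_i)\lesssim\|\Sigma_n-\Sigma_\infty\|^2.\qquad∎$$

**Proof of Proposition 3.** Let the $X_k$ be independent symmetric signs. Take
$$\mathbf A_{11}=\mathbf A_{12}=\mathbf A_{22}=1,\quad\mathbf A_{21}=0,\quad\mathbf b_1(x)=x,\quad\mathbf b_2=0,\quad\theta_0=w_0=0.$$
Then $\theta^\star=w^\star=0$, $w_k\equiv0$, $\Delta=\Sigma=1$ and $\Sigma_\infty=1/2$. With $B_k$ as in Appendix E, we have exactly $\beta_n^{-1/2}\tilde\theta_{n+1}=\sum_kB_kX_{k+1}$. This is a sum of independent terms, and its variance $\Sigma_n$ tends to $1/2$ by Lemma 3.

By the classical Berry–Esseen inequality, its distribution function differs from that of $\mathcal N(0,\Sigma_n)$ by at most $\Sigma_n^{-3/2}\sum_k|B_k|^3=O(n^{-b/2})$. This settles the case $\sigma^2\ne1/2$, where the distance stays bounded away from zero.

Now let $\sigma^2=1/2$. We have $E_0\ge0$ and $\beta_k\le1/4$. For $1\le k\le n$, convexity of $t\mapsto t^{-b}$ gives
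$$E_k\ge\frac{\beta_{k-1}-\beta_k}4\ge\frac{b\,\beta_k}{4(k+k_0)}\ge\frac{\beta_k}{16n}.$$
Also $2\beta_kG_{k+1:n}^2\ge G_{k+1:n}^2-G_{k:n}^2$. Summing over $k$ in (20),
$$\beta_n\big(\Sigma_n-\tfrac12\big)\ge\frac{1-G_{1:n}^2}{32n}-G_{1:n}^2.$$
Since $G_{1:n}\le\mathrm e^{-n\beta_n}$ decays faster than any power of $n$, we get $\Sigma_n-1/2\ge1/(64n\beta_n)$ for large $n$.

The masses that $\mathcal N(0,\Sigma_n)$ and $\mathcal N(0,1/2)$ give to $(-\infty,1]$ therefore differ by at least a constant times $n^{-(1-b)}$. For $b>2/3$ this dominates the Berry–Esseen error $O(n^{-b/2})$. ∎
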